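# Sharp Error Exponents for Optimal Stopping Problems Sampled Away From the Steady State

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how accurately a discounted optimal stopping problem with bounded costs and an arbitrarily large state space can be solved from $n$ independent one-step transitions. The ratio of the sampling distribution to a steady-state distribution may vary by a factor $\kappa$, and the steady state may include exploration with probability $\beta$. Suppose that $m$ bounded features, with bounded coefficients, approximate the continuation cost with root mean square error $\delta$. For discount factors $\alpha\ge1/2$ and $(\beta,\kappa)\ne(0,1)$, the minimax estimation error and the minimax loss of the stopping time both equal $(\delta^2+m/n)^{1/p}$, up to logarithmic factors and constants depending only on $\beta$ and $\kappa$. The exponent $p\ge2$ is given by an explicit scalar condition and grows linearly with the horizon $1/(1-\alpha)$. In particular, for every $\kappa>1$, a small fixed accuracy requires exponentially many transitions in the horizon, even with two exact features. A weighted least-squares algorithm attains the optimal exponent of the estimation error in polynomial time.**

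***Index Terms*—Optimal stopping problem, approximate dynamic programming, off-policy sampling, minimax rate.**

## I. Introduction

In an optimal stopping problem, a controller observes a Markov chain and chooses when to end it. On large state spaces, Approximate Dynamic Programming (ADP) replaces the cost of continuing by a linear combination of features, fitted to sampled transitions.

The guarantees for this approach depend on how states are sampled. Under the steady-state distribution, the projected Bellman operator is a contraction, and the final error is proportional to the best approximation error of the features [1], [2]. This distribution neglects rare states. Forootani *et al.* [3], using a mechanism from [4], therefore sample from the steady state of a chain that explores with probability $\beta$, and generate one natural transition from each sampled state. They recover the contraction when $\beta<1-\alpha^2$, where $\alpha$ is the discount factor.

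These results allow little exploration, and they require exact steady-state sampling. Exactness is lost when rare states are oversampled, when the sampler has not fully mixed, or when correction weights are known only approximately. This letter asks what any method can achieve once both restrictions are removed.

Off-policy projected equations can have arbitrarily poor solutions [5], and information-theoretic limits on approximation factors are given in [6]. Exact representation of the cost function, together with coverage of the relevant states, does not ensure a polynomial sample size [7], [8]. The constructions in [7], [8], however, use sampling distributions whose ratio to the natural one is unbounded or grows with the horizon. Positive results rely on bounded transition densities [9], coverage in an aggregated chain [8], well-conditioned moment equations [10], [11], or estimated occupancy weights [12]. To our knowledge, none of these works determines the rate under a bounded two-sided sampling mismatch.

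Let $\kappa$ bound this mismatch. After the background in Section II, the contributions are the following.

(i) We identify a critical exponent $p\ge2$, which equals $2$ exactly when $\alpha^2(\kappa+1)^2/(4\kappa)\le1-\beta$, see Section III.

(ii) For independent one-step transitions, bounded costs, features and coefficients, $\alpha\ge1/2$ and $(\beta,\kappa)\ne(0,1)$, we prove that the minimax error and stopping loss are $(\delta^2+m/n)^{1/p}$ up to logarithms, with constants independent of $\alpha$, see Section IV. Thus the threshold in [3] is a limit for all methods using such data. Moreover, any fixed mismatch, however small, has a worst-case cost exponential in the horizon.

(iii) We give a weighted Least-Squares Policy Evaluation (LSPE) algorithm that attains the exponent of the estimation error in polynomial time, with a larger prefactor, see Section V.

Section VI gives numerical values of $p$, and Section VII concludes.

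## II. Optimal Stopping Problems

Let $P$ be an irreducible transition matrix on a finite set $\Omega$, and let $0<\alpha<1$. The running and termination costs are scaled so that $0<g\le1-\alpha$ and $0<G\le1$. A stopping time $\tau$ of the chain $x_0,x_1,\dots$ has cost

$$J^\tau(i)=E\Big[\sum_{t<\tau}\alpha^tg(x_t)+\alpha^\tau G(x_\tau)\,\Big|\,x_0=i\Big].$$

The optimal cost $J^*$ and the continuation cost $Q^*$ take values in $[0,1]$ and form the unique solution of [1]

$$Q^*=g+\alpha PJ^*,\qquad J^*=\min\{G,Q^*\}.\tag{1}$$

Substituting $g=Q^*-\alpha PJ^*$ and telescoping gives

$$(J^\tau-J^*)(i)=E\Big[\sum_{t<\tau}\alpha^t(Q^*-G)^+(x_t)+\alpha^\tau(G-Q^*)^+(x_\tau)\,\Big|\,x_0=i\Big].\tag{2}$$

Fix $\beta\in[0,1)$ and $\kappa\ge1$. As in [3], let $\bar\xi$ be the steady-state distribution of $\bar P=(I-\mathcal B)P+\mathcal BU$. Here $U$ is any transition matrix, and $\mathcal B$ is diagonal with entries in $[0,\beta]$. A distribution $\mu$ is *admissible* if, for some such $\bar\xi$,

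$$\max_i(\mu_i/\bar\xi_i)\le\kappa\min_i(\mu_i/\bar\xi_i).$$

The setting of [3] is $\kappa=1$, and on-policy sampling is $(\beta,\kappa)=(0,1)$. Since $(1-\beta)\bar\xi P\le\bar\xi$ componentwise,

$$\mu P^t\le\kappa(1-\beta)^{-t}\mu,\qquad t\ge0.\tag{3}$$

The data are $n\ge4$ independent transitions $(i_t,j_t)$, with $i_t\sim\mu$ and $j_t\sim P(i_t,\cdot)$. We write $\|f\|_q^q=\sum_i\mu_i|f(i)|^q$, and $|\cdot|$ denotes the Euclidean norm.

The feature matrix $\Phi$ has rows $\phi(i)'$, with $\phi(i)\in\mathbb R^m$ and $|\phi(i)|\le1$. For given $R\ge1$ and $\delta\in[0,1]$, we assume only that

$$\|\Phi r_0-Q^*\|_2\le\delta\quad\text{for some } r_0 \text{ with } |r_0|\le R.\tag{4}$$

A *method* is a possibly randomized map from the data to an estimate $\hat Q$ or a stopping time $\hat\tau$. It may know $\Omega,g,G,\Phi$ and all the scalar parameters, but it sees $P$ and $\mu$ only through the data. With $\operatorname{loss}(\tau)=\sum_i\mu_i(J^\tau-J^*)(i)$, define

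$$\mathcal E=\inf\sup\big(E\|\hat Q-Q^*\|_2^2\big)^{1/2},\qquad\mathcal L=\inf\sup E\operatorname{loss}(\hat\tau).$$

The infima are over methods. The suprema are over all problems, of any finite size, that have an admissible $\mu$ and satisfy (4). Throughout,

$$C=\frac{\kappa}{1-\beta},\qquad L=m\ln(1+nR^2),\qquad\Delta=\delta^2+\frac Ln.$$

## III. A Critical Exponent for the Exploration of Markov Chains

For $q\ge2$, put $s=q/(q-1)$ and

$$K_q=\sup_w\frac{(Ew^s)^{q-1}}{(Ew)^q},\tag{5}$$

where $w$ ranges over random variables with values in $[1,\kappa]$. This is a classical reverse Hölder constant [13].

*Lemma 1:* The supremum in (5) is attained with $w\in\{1,\kappa\}$. For each $w$, the ratio is non-increasing in $q$. If $\kappa>1$, then

$$K_q=\frac{(q-1)^{q-1}(\kappa^s-1)^q}{q^q(\kappa-1)^{q-1}(\kappa^s-\kappa)},\tag{6}$$

$$1<S:=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{\mathrm e\,\ln\kappa}\le K_q\le K_2=\frac{(\kappa+1)^2}{4\kappa}.$$

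*Proof:* Moving the mass of $w$ to $\{1,\kappa\}$ with the same mean does not decrease $Ew^s$. For such a law with mean $x$, we have $Ew^s=[(\kappa^s-1)x-(\kappa^s-\kappa)]/(\kappa-1)$. The ratio is then largest at $x=q(\kappa^s-\kappa)/(\kappa^s-1)$, which gives (6).

With $\bar w=w/Ew$, the ratio equals $(E[\bar w\,\bar w^{s-1}])^{1/(s-1)}$. This is a weighted power mean of order $1/(q-1)$. Hence it is non-increasing in $q$ and at least $\exp E[\bar w\ln\bar w]$. The last quantity exceeds $1$ for nonconstant $w$, and equals $S$ for the two-point law with $x=\kappa\ln\kappa/(\kappa-1)$. ■

For $\kappa=1$ we have $K_q=1$, and we set $S=1$. Define

$$\bar\alpha_q=\alpha\Big(\frac{K_q}{1-\beta}\Big)^{1/q},\qquad p=\min\{q\ge2:\ \alpha^qK_q\le1-\beta\}.\tag{7}$$

For $q=2$ and $\kappa=1$, $\bar\alpha_q$ is the contraction modulus of [3]. If $p>2$, then $\alpha^pK_p=1-\beta$. Lemma 1 gives

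$$p\ln\frac1\alpha\ge\ell:=\ln\frac S{1-\beta},\qquad\text{and}\qquad p\ln\frac1\alpha\le\ln\frac{K_2}{1-\beta}\ \text{ if }p>2.\tag{8}$$

Note that $\ell>0$ unless $(\beta,\kappa)=(0,1)$.

Lemma 1 also gives $\bar\alpha_q\le\alpha^{1-p/q}$ for $q\ge p$. Since $\Delta\ge1/n$, the choice $q_n=p/(1-1/\ln n)$ satisfies

$$1-\bar\alpha_{q_n}\ge\frac{1-\alpha}{\ln n},\qquad\Delta^{1/q_n}\le2\Delta^{1/p}.\tag{9}$$

The next inequality replaces the contraction property.

*Lemma 2:* Let $\mu$ be admissible, $i\sim\mu$ and $j\sim P(i,\cdot)$. For every $f\ge0$ and $q\ge2$,

$$\alpha E[f(i)^{q-1}f(j)]\le\bar\alpha_q\,E[f(i)^q].$$

*Proof:* Let $w_i=\mu_i/\bar\xi_i$, and normalize $f$ so that $\bar\xi_if(i)^q$ is a probability vector. By Hölder's inequality,

$$\sum_{i,j}\bar\xi_iP_{ij}w_if(i)^{q-1}f(j)\le\Big(\sum_i\bar\xi_if(i)^qw_i^s\Big)^{1/s}\Big(\sum_j(\bar\xi P)_jf(j)^q\Big)^{1/q}.$$

The ratio in (5) is scale invariant, so the first factor is at most $K_q^{1/q}\sum_i\bar\xi_if(i)^qw_i=K_q^{1/q}E[f(i)^q]$. The second factor is at most $(1-\beta)^{-1/q}$. ■

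## IV. The Minimax Error for Optimal Stopping Problems

### A. Upper Bound

We first treat an arbitrary finite set $\mathcal F$ of functions $\Omega\to[0,1]$. The estimator compares candidates in pairs, as in [9], [14], through an antisymmetric statistic, as in [15]. Its test function is a power of their difference, chosen to match Lemma 2.

Let $D_f(i,j)=f(i)-g(i)-\alpha\min\{G(j),f(j)\}$ and $\psi(x)=|x|^{q-1}\operatorname{sign}x$. Define

$$T(f_1,f_2)=\frac1n\sum_{t=1}^n\psi\big(f_1(i_t)-f_2(i_t)\big)\,(D_{f_1}+D_{f_2})(i_t,j_t),$$

and let $\hat f$ minimize $\max_{f_2\in\mathcal F}T(\cdot,f_2)$ over $\mathcal F$.

*Lemma 3:* Let $q\ge2$ and $\eta=(1-\bar\alpha_q)/3>0$. If some $f_0\in\mathcal F$ has $\|f_0-Q^*\|_2\le\delta_0$, then

$$E\|\hat f-Q^*\|_q^q\le\frac{2^{q+3}}{\eta^2}\Big(C\delta_0^2+\frac{\ln|\mathcal F|}n\Big).$$

*Proof:* Fix $f$, and put $V_f=\|f-f_0\|_q^q$ and $\psi=\psi(f(i)-f_0(i))$. Then $E\psi^2\le V_f$, because $2q-2\ge q$. Lemma 2, applied to $|f-f_0|$, gives $E[\psi(D_f-D_{f_0})]\ge3\eta V_f$.

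Since $E[D_{Q^*}\mid i]=0$, inequality (3) gives

$$2|E[\psi D_{f_0}]|\le4\delta_0\sqrt{CV_f}\le\eta V_f+4C\delta_0^2/\eta.$$

Each summand of $T(f,f_0)$ therefore has mean at least $2\eta V_f-4C\delta_0^2/\eta$. Its magnitude is at most $2$ and its second moment at most $4V_f$. Using $\exp x\le1+x+x^2$ for $x\le1$, we obtain

$$E\exp\Big(\frac{n\eta}4\big(\eta V_f-T(f,f_0)\big)\Big)\le\exp(nC\delta_0^2).$$

By Jensen's inequality, $Z=\max_f(\eta V_f-T(f,f_0))$ has mean at most $4(C\delta_0^2+\ln|\mathcal F|/n)/\eta$. The definition of $\hat f$ and antisymmetry give

$$\eta V_{\hat f}\le Z+T(\hat f,f_0)\le Z+\max_fT(f_0,f)\le2Z.$$

The claim follows from the triangle inequality and $\|f_0-Q^*\|_q^q\le\delta_0^2$. ■

*Lemma 4:* Let $q\ge2$, $\alpha^q<1-\beta$ and $\varepsilon>0$. For any $f$, the stopping time $\tau=\min\{t:G(x_t)\le f(x_t)+\varepsilon\alpha^{-t}\}$ satisfies

$$\operatorname{loss}(\tau)\le2\varepsilon+\frac{\kappa\,\varepsilon^{1-q}\|f-Q^*\|_q^q}{1-\alpha^q/(1-\beta)}.$$

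*Proof:* Put $e_t=\alpha^t|f-Q^*|(x_t)$. In (2), each term with $t<\tau$ is at most $(e_t-\varepsilon)^+$, and the last term is at most $2\varepsilon+(e_\tau-\varepsilon)^+$. Use $(e_t-\varepsilon)^+\le\varepsilon^{1-q}e_t^q$ and sum over $t$ with (3). ■

*Theorem 1:* Let $\alpha\ge1/2$ and $(\beta,\kappa)\ne(0,1)$. There is a constant $c_1$, depending only on $\beta$ and $\kappa$, such that

$$\max\{\mathcal E,\mathcal L\}\le c_1\big(\Delta\ln^3n\big)^{1/p}.$$

*Proof:* Let $\mathcal F$ consist of the functions $\Phi r$ clipped to $[0,1]$, with $r$ in a minimal $n^{-1/2}$-net of the ball of radius $R$. Then $\ln|\mathcal F|\le m\ln(1+2R\sqrt n)\le L$, and we may take $\delta_0=\delta+n^{-1/2}$.

Choose $q=q_n$ and $\varepsilon=2(8\kappa C\Delta/\eta^3)^{1/q}$. Lemma 3 gives $E\|\hat f-Q^*\|_q^q\le3\eta\varepsilon^q/\kappa$, so $\mathcal E\le\varepsilon$. Since $\alpha^q/(1-\beta)\le\bar\alpha_q=1-3\eta$, Lemma 4 gives $\mathcal L\le3\varepsilon$.

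Finally, $1-\alpha\ge\frac12\ln(1/\alpha)$, so (8) and (9) give $\eta\ge\ell/(6p\ln n)$. The result follows from (9), because $p^{3/p}$ is bounded. ■

### B. Lower Bound

In this subsection, $\alpha\ge1/2$ and $(\beta,\kappa)\ne(0,1)$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\beta$ and $\kappa$.

We use hidden state types, as in [7], so that the data show only an aggregated chain, as in [8]. An unknown component of $Q^*$ follows a multiplicative random walk built from the equality case of Lemma 2. Under $\mu$, this component appears to solve the homogeneous Bellman equation, so its sign cannot be seen. The sign shows only when the walk has grown from $\epsilon$ to a constant, which has probability about $\epsilon^p$.

There are two types $h\in\{+,-\}$, with $w_+=\kappa$ and $w_-=1$. Suppose first that $p>2$. Let $(\pi_+,\pi_-)$ be the law attaining (5) for $q=p$, with $\pi_\pm=1/2$ if $\kappa=1$. With $s=p/(p-1)$, set $u_h=w_h^{s-1}E_\pi w/(\alpha E_\pi w^s)$. Then

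$$\alpha E_\pi[wu]=E_\pi w,\qquad(1-\beta)E_\pi u^p=1,\qquad|\alpha u_h-1|\le2\kappa/p.\tag{10}$$

The second identity is $\alpha^pK_p=1-\beta$. The inequality holds because $\alpha u_-\le1\le\alpha u_+$ and $u_+/u_-=\kappa^{1/(p-1)}\le1+2\kappa/p$.

Given $0<\epsilon<z_0<1$ and a depth $d$, build a binary tree. The root has $z=\epsilon$ and $\rho=1$, and the children $vh$ of a node $v$ have

$$z_{vh}=\frac{z_vu_h}{1-z_v/p},\qquad\rho_{vh}=(1-\beta)(1-z_v/p)\pi_h\rho_v.$$

A node is a *low leaf* if $z_v\le\epsilon/4$. Otherwise, it is a *high leaf* if $z_v\ge z_0$ or its depth is $d$. All other nodes are internal. The weights $\rho_v$ of the leaves sum to at most $1$.

If $p=2$, we instead take $\pi_\pm=1/2$ and let the root itself be a high leaf.

*Lemma 5:* There are $z_0$ and $c_0$, depending only on $\beta$ and $\kappa$, such that for each $\epsilon<z_0$ and all sufficiently large $d$:

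(a) $\pi_\pm\gtrsim1$, and $z_v\le1$ for every node;

(b) $\sum_{v\text{ high}}\rho_vz_v^2\le(c_0\epsilon)^p$;

(c) if $\beta=0$, then $\sum_v\rho_v\lesssim1/(1-\alpha)$.

*Proof:* The case $p=2$ is immediate, so let $p>2$. If $\kappa>1$, Lemma 1 gives

$$1<S\le K_p\le E_\pi w^2/(E_\pi w)^2\le1+\kappa^2\pi_+\pi_-.$$

Also, $p|u_h-1|\lesssim1$ by (8) and (10). This proves (a) for small $z_0$.

Put $\vartheta=(1-\beta)E_\pi u$. Since $\sum_h\rho_{vh}z_{vh}=\vartheta\rho_vz_v$, the nodes at depth $t$ that are not low have total weight at most $4\vartheta^t$. If $\beta>0$, then $\vartheta\le(1-\beta)^{1-1/p}<1$. If $\beta=0$, then

$$1-(E_\pi u^{p/2})^2=\pi_+\pi_-(u_+^{p/2}-u_-^{p/2})^2\ge\pi_+\pi_-(1-\kappa^{-1/2})^2\gtrsim1.$$

In that case $\vartheta\le(E_\pi u^{p/2})^{2/p}$ and (8) give $1-\vartheta\gtrsim1/p\gtrsim1-\alpha$, which proves (c).

For (b), let $B=2/\ell$ and $\Lambda(z)=(1/z+B)^{-p}$. At an internal node $v$, put $y=1/z_v+B$ and $\Xi_h=Bp(u_h-1)-1$. Then $1/z_{vh}+B=(y+\Xi_h/p)/u_h$, so

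$$\sum_h\rho_{vh}\Lambda(z_{vh})\le\rho_v\Lambda(z_v)\sum_h\tilde\pi_h\Big(1+\frac{\Xi_h}{py}\Big)^{-p},\tag{11}$$

where $\tilde\pi_h=(1-\beta)\pi_hu_h^p$. This is a probability vector proportional to $\pi_hw_hu_h$. By the Cauchy–Schwarz inequality,

$$E_{\tilde\pi}u=\frac{E_\pi[wu^2]}{E_\pi[wu]}\ge\frac{E_\pi[wu]}{E_\pi w}=\frac1\alpha.$$

Hence $E_{\tilde\pi}\Xi\ge1$ by (8), while $|\Xi_h|\lesssim1$.

For $|x|\le1/2$, Taylor's formula gives $(1+x/p)^{-p}\le1-x+3x^2$. Since $y\ge1/z_0$, the last sum in (11) is at most $1$ when $z_0$ is small. It follows that $\sum_{\text{leaves}}\rho_v\Lambda(z_v)\le\Lambda(\epsilon)\le\epsilon^p$. The leaves with $z_v\ge z_0$ thus have weight at most $((1/z_0+B)\epsilon)^p$. Choosing $d$ with $4\vartheta^d\le\epsilon^p$ handles the other high leaves. ■

*Theorem 2:* Let $\alpha\ge1/2$, $(\beta,\kappa)\ne(0,1)$, $2\le m\le n$ and $R\ge\sqrt m$. There is a constant $c_2>0$, depending only on $\beta$ and $\kappa$, such that

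$$\min\{\mathcal E,\mathcal L\}\ge c_2\Big(\delta^2+\frac mn\Big)^{1/p}.$$

*Proof:* 1) *The chain.* The unknown is $b\in\{\pm1\}^{m-1}$. There are $2(m-1)$ branches $(k,\varsigma)$, with $1\le k<m$ and $\varsigma=\pm1$. Each branch contains two holding states $(k,\varsigma,o)$ with $o=\pm1$, one decision state, and one copy of the tree.

Each node is a set of $2N$ states, with $N=16n^2$, split into two hidden halves of types $+$ and $-$. To *enter* a node is to draw a type from $\pi$ and then a uniform state of that type. To *exit with bias* $x$ is to move to a holding state with a uniform branch and an independent sign $o$ of mean $x$.

Let $\iota_\pm$ be numbers with $E_\pi\iota=1$, to be chosen in step 4, and put $\theta=1/(64\kappa\max_h|\iota_h|)$. In branch $(k,\varsigma)$, the transitions are as follows.

- A holding state stays with probability $\alpha$, and otherwise moves to the decision state.
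- The decision state enters the root.
- A state of type $h$ in an internal node $v$ enters $vh$ with probability $1-z_v/p$. Otherwise it exits with bias $8\theta\varsigma b_k\,p(1/\alpha-u_h)$.
- A state in a low leaf $v$ enters the root with probability $z_v/(\alpha\epsilon)\le1/2$. Otherwise it exits with bias $0$.
- A state of type $h$ in a high leaf $v$ exits with bias $8\theta\varsigma b_k\iota_hz_v/\alpha$.

All biases have magnitude at most $1/2$, and those at high leaves at most $z_v/2$. The resulting matrix $P$ is irreducible.

2) *Costs and features.* Let $G=1/2$ at decision states and $G=1$ elsewhere. Let $g=(1-\alpha)/2$, except at holding states, where

$$g=(1-\alpha)\Big[\frac12+\frac{(1+\alpha)o}8+\frac{\alpha^2\theta\epsilon}2\Big].$$

Then (1) is solved by

$$Q^*-\frac12=\begin{cases}o/8+\varsigma b_k\alpha^2\theta\epsilon/(2+2\alpha)&\text{at holding states},\\ \varsigma b_k\alpha\theta\epsilon&\text{at decision states},\\ \varsigma b_k\theta z_v&\text{in internal nodes and low leaves},\\ \varsigma b_k\theta\iota_hz_v&\text{in high leaves}.\end{cases}\tag{12}$$

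To check this by substitution, note that $J^*=Q^*$ except at decision states, where $J^*-1/2=\alpha\theta\epsilon(\varsigma b_k-1)/2$. The mean of $J^*-1/2$ is $x/8$ after an exit with bias $x$, and $\varsigma b_k\theta z_v$ after entering node $v$.

Let $\phi_1=1/2+o/8$ at holding states and $\phi_1=1/2$ elsewhere. Let $\phi_{k+1}$ be the coefficient of $b_k$ in (12), with $\iota_h$ replaced by $1$. Then $|\phi|\le1$, and $r_0=(1,b)$ has norm $\sqrt m$. The function $\Phi r_0$ equals $Q^*$ outside the high leaves, and differs from it by at most $z_v$ on them.

3) *The sampling distribution.* Take $\mathcal B=\beta I$, and let all rows of $U$ be the following distribution. For each high leaf $v$, with probability $\pi_+\rho_v/2$, choose a uniform state of type $+$ in that leaf, in a uniform branch. With the remaining probability, choose a uniform holding state.

Forgetting the branch, the sign $o$ and the position within a type gives a Markov chain that does not depend on the biases. Spreading its steady state uniformly gives $\bar\xi$, because the biases of branches $(k,+1)$ and $(k,-1)$ cancel.

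Let $\nu\in(0,1]$ be the steady-state flow into the roots through $(1-\beta)P$. Summed over branches, type $h$ of node $v$ has mass $\nu\pi_h\rho_v$. The exception is type $+$ of a high leaf, which has mass $(\nu+\beta/2)\pi_+\rho_v$.

The total mass $\xi_H$ of the holding states satisfies $\xi_H\gtrsim1$. For $\beta>0$, it is at least $\beta/2$. For $\beta=0$, the decision states have mass $(1-\alpha)\xi_H$, and $\nu\le(1-\alpha)\xi_H+\nu/2$. By Lemma 5(c), the trees then have mass $\lesssim\xi_H$.

Define $\mu$ by multiplying $\bar\xi$ by $\kappa$ on all states of type $+$ and normalizing. It is admissible, and each holding state has $\mu$-mass $\gtrsim1/m$. By Lemma 5(b),

$$W:=\sum_{v\text{ high}}\mu(v)z_v^2\le2\kappa(c_0\epsilon)^p,\tag{13}$$

where $\mu(v)$ is the mass of node $v$ over all branches.

4) *What the data reveal.* The *label* of a tree state is its branch and node. Every other state is its own label. Costs and features are functions of labels and do not depend on $b$. Nor does the law of the label of $i_t$.

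Given an internal label, the type of $i_t$ has law proportional to $\pi_hw_h$. By (10), the average exit bias is zero. Thus only high leaves can make the law of the label pairs depend on $b$. We use one of two choices.

*Case $m/n\ge\delta^2$.* Take $\iota_\pm=1$, so that the features are exact. Two signs of means $x$ and $-x$, with $|x|\le1/2$, have Kullback–Leibler divergence at most $3x^2$. Flipping one $b_k$ therefore changes the law of the $n$ label pairs by divergence at most $nW/(m-1)$. By (13), this is at most $1/8$ for some $\epsilon\gtrsim(m/n)^{1/p}$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

*Case $m/n<\delta^2$.* Put $\tilde\kappa=\kappa(1+\beta/(2\nu))\ge\kappa(1+\beta/2)>1$, and take

$$\pi_+\iota_+=-\frac1{\tilde\kappa-1},\qquad\pi_-\iota_-=\frac{\tilde\kappa}{\tilde\kappa-1}.$$

Under $\mu$, the types in a high leaf have odds $\tilde\kappa\pi_+:\pi_-$, so the average bias vanishes there too. The label pairs are now independent of $b$. By (13), some $\epsilon\gtrsim\delta^{2/p}$ gives $W\le\delta^2$, so that (4) holds.

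In both cases, $\theta\gtrsim1$ and $\epsilon\gtrsim(\delta^2+m/n)^{1/p}$.

Now draw $b$ and all the hidden halves independently and uniformly. Given the observed labels and their hidden types, some tree state is repeated in the data with probability at most $2n^2/N=1/8$. If none is repeated, symmetry makes the observed tree states uniform distinct elements of their nodes, whatever the types. The data are thus within total variation $1/8$ of data generated from the labels alone.

Consequently, flipping $b_k$ changes the law of the data by at most $1/2$ in total variation. Every guess of $b_k$ is wrong with probability at least $1/4$.

5) *Error and loss.* Given $\hat Q$, guess $b_k$ as the sign of $\hat Q-5/8$ at the holding state $(k,+1,+1)$. By (12), a wrong guess means an error $\gtrsim\epsilon$ at that state. Summing over $k$ gives $\mathcal E\gtrsim\epsilon$.

Given $\hat\tau$, start the chain at the same state, and let $t^*$ be its arrival time at the decision state. This time is independent of $b$ and the data, and $E\alpha^{t^*}=\alpha/(1+\alpha)\ge1/3$. For fixed $t^*$, the event $\{\hat\tau\le t^*\}$ depends only on the data and the method's randomization. Guess $b_k=+1$ on this event and $b_k=-1$ otherwise. By (2), a wrong guess contributes at least $\alpha^{t^*+1}\theta\epsilon$ to the loss. Summing over $k$ gives $\mathcal L\gtrsim\epsilon$. ■

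Theorems 1 and 2 match up to logarithms, uniformly in $\alpha\ge1/2$. When $p>2$, an error proportional to $\delta$, as in [1], [3], cannot be guaranteed with any sample size independent of $|\Omega|$.

*Corollary 1:* Let $\alpha\ge1/2$, $\beta=\delta=0$, $m=2$, $R=\sqrt2$ and $\kappa>1$. A worst-case error or loss below the constant $c_2/3$ requires $n\ge S^{1/(2-2\alpha)}$ transitions.

*Proof:* Theorem 2 gives $n\ge2\cdot3^p$, and (8) gives $p\ge\ln S/(2-2\alpha)$. ■

## V. A Weighted LSPE Algorithm for Solving Optimal Stopping Problems

The estimator of Theorem 1 searches a net whose size is exponential in $m$. This section attains the same exponent by weighted least squares. Reweighting to enforce a matrix inequality was proposed in [5]. Here the weights are chosen sequentially by a determinant potential, in the spirit of the barrier argument of [16].

Assume $\Delta\le1$, and fix $q\ge2$ with $\bar\alpha_q<1$. Put

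$$\eta=\frac{1-\bar\alpha_q}3,\qquad\sigma=\frac\eta4,\qquad\varepsilon=\Delta^{1/q},\qquad M_1=\frac{1-\eta}{R^2}I.$$

Write $\|y\|_M^2=y'My$. For $t=1,\dots,n$, define the score $s_t(i)=\max\{\varepsilon,\|\phi(i)\|_{M_t^{-1}}/\sqrt\sigma\}$, and compute

$$X_t=\min\{1,s_t(i_t)\},\qquad Y_t=\min\{1,s_t(j_t)\},$$

$$\omega_t=X_t^{q-2},\qquad\chi_t=\mathbf 1\{s_t(j_t)\le1\}.$$

With $a_t=\phi(i_t)/s_t(i_t)$ and $\bar a_t=\phi(j_t)/s_t(j_t)$, update

$$M_{t+1}=M_t+X_t^{q-1}\Big[(1-\eta)X_ta_ta_t'-\frac\alpha2\chi_tY_t(a_ta_t'+\bar a_t\bar a_t')\Big].\tag{14}$$

The weight $\omega_t$ does not depend on $j_t$. After this pass, set $A=R^{-2}I+\sum_t\omega_t\phi(i_t)\phi(i_t)'$ and

$$F(r)=Ar-\sum_t\omega_t\phi(i_t)\big(g(i_t)+\alpha\chi_t\min\{G(j_t),\phi(j_t)'r\}\big).$$

Starting from $r=0$, iterate

$$r\leftarrow r-\frac\eta{2n}A^{-1}F(r).\tag{15}$$

This is a weighted and damped form of the iteration in [2], [3]. Its analysis uses monotonicity, as in [17].

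### A. Convergence Analysis

Since $\omega_t\le1$, the Cauchy–Schwarz inequality gives, for all scalars $v_t$,

$$\Big\|\sum_t\omega_t\phi(i_t)v_t\Big\|_{A^{-1}}^2\le\sum_tv_t^2.\tag{16}$$

*Lemma 6:* For every data set, $0\prec M_t\preceq(1-\eta)A$, and

$$y'(F(r+y)-F(r))\ge\eta\|y\|_A^2\qquad\text{for all }r,y.\tag{17}$$

Moreover, (15) is a contraction in $\|\cdot\|_A$ with modulus at most $(1-\eta^2/(2n))^{1/2}$.

*Proof:* Suppose $M_t\succ0$, and let $\Theta_t=M_t^{-1/2}(M_{t+1}-M_t)M_t^{-1/2}$. Both $a_t$ and $\bar a_t$ have squared $M_t^{-1}$-norm at most $\sigma$. Hence the Frobenius norm satisfies

$$\|\Theta_t\|_{\mathrm F}\le\sigma X_t^{q-1}(X_t+\alpha Y_t)\le2\sigma\le1/6,\tag{18}$$

and $M_{t+1}\succ0$.

If $s_t(i_t)\le1$, then $a_t=\phi(i_t)/X_t$. Otherwise $X_t=1$ and the total coefficient of $a_ta_t'$ in (14) is positive, so replacing $a_t$ by $\phi(i_t)/X_t$ only increases the increment. The arithmetic–geometric mean inequality then gives

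$$y'(M_{t+1}-M_t)y\le\omega_t\big[(1-\eta)(\phi(i_t)'y)^2-\alpha\chi_t|\phi(i_t)'y|\,|\phi(j_t)'y|\big].$$

Summing proves $M_t\preceq(1-\eta)A$. Since $M_{n+1}\succ0$, it also proves

$$\alpha\sum_t\omega_t\chi_t|\phi(i_t)'y|\,|\phi(j_t)'y|\le(1-\eta)\|y\|_A^2.$$

This implies (17), because $\min\{G,\cdot\}$ is 1-Lipschitz.

If $\chi_t=1$, then $(\phi(j_t)'y)^2\le\sigma\|y\|_{M_t}^2\le\sigma\|y\|_A^2$. By (16),

$$\|F(r+y)-F(r)\|_{A^{-1}}\le(1+\sqrt{n\sigma})\|y\|_A\le\sqrt{2n}\,\|y\|_A.$$

Expanding the squared distance between two updates (15) gives the stated modulus. ■

Thus (15) converges to the unique zero $\hat r$ of $F$. The next lemma transfers an error bound from the sample to $\mu$.

*Lemma 7:* Let $A_0=R^{-2}I+\sum_t\phi(i_t)\phi(i_t)'$. There is a random variable $Z$ with $EZ\le L/\ln2$ such that, for all $y$,

$$n\,\big\|\min\{|\Phi y|,1\}\big\|_2^2\le2\|y\|_{A_0}^2+Z.$$

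*Proof:* Let $H_1=R^{-2}I$, $\lambda_t(i)=\phi(i)'H_t^{-1}\phi(i)$, $\Omega_t=\{i:\lambda_t(i)\le1\}$ and

$$H_{t+1}=H_t+\phi(i_t)\phi(i_t)'-\frac12\sum_{i\in\Omega_t}\mu_i\phi(i)\phi(i)'.$$

Put $\bar\lambda_t=\sum_{i\in\Omega_t}\mu_i\lambda_t(i)\le1$. After normalization by $H_t$, the subtracted matrix has trace $\bar\lambda_t/2$. Hence $H_{t+1}\succ0$ and

$$\det H_{t+1}\ge(1-\bar\lambda_t/2)(1+\lambda_t(i_t))\det H_t.$$

We have $\log_2(1-x/2)\ge-x$ on $[0,1]$, and $\log_2(1+x)\ge\min\{x,1\}$ for $x\ge0$. The conditional mean increase of $\log_2\det H_t$ is therefore at least $1-\mu(\Omega_t)$.

Since $H_{n+1}\preceq A_0$, the variable $Z=\sum_t(1-\mu(\Omega_t))$ has mean at most $L/\ln2$. Finally, $H_{n+1}\succ0$ gives $\sum_t\sum_{i\in\Omega_t}\mu_i(\phi(i)'y)^2\le2\|y\|_{A_0}^2$. ■

*Theorem 3:* Let $\mu$ be admissible, let (4) hold with $\Delta\le1$, and let $q\ge2$ satisfy $\bar\alpha_q<1$. If $\hat Q$ is $\Phi\hat r$ clipped to $[0,1]$, then

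$$\big(E\|\hat Q-Q^*\|_2^2\big)^{1/2}\le\frac{50\sqrt C}{(1-\bar\alpha_q)^2}\,\Delta^{1/q}.$$

For $q=q_n$, this is at most $100\sqrt C\,(1-\alpha)^{-2}(\ln n)^2\Delta^{1/p}$.

*Proof:* Unless $s_t(i_t)=\varepsilon$, we have $\|a_t\|_{M_t^{-1}}^2=\sigma$. Thus

$$\operatorname{tr}\Theta_t\ge\sigma\big[(1-\eta)(X_t^q-\varepsilon^q)-\alpha X_t^{q-1}Y_t\big].$$

By (18) and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln\det(I+\Theta_t)\ge\operatorname{tr}\Theta_t-2\sigma^2(X_t^q+\alpha X_t^{q-1}Y_t).$$

Apply Lemma 2 to $\min\{1,s_t\}$, conditionally on the earlier transitions. This gives $E\ln\det(I+\Theta_t)\ge\sigma(\eta EX_t^q-\varepsilon^q)$. By Lemma 6, these logarithms sum to at most $L\le n\Delta$. Hence $\sum_tEX_t^q\le5n\Delta/\eta^2$. Since $1-\chi_t\le Y_t^q$, inequality (3) yields

$$\sum_tE(1-\chi_t)\le5Cn\Delta/\eta^2.\tag{19}$$

Let $\zeta_t=\alpha(PJ^*(i_t)-J^*(j_t))$. Given $i_t$ and the earlier transitions, it has mean zero and variance at most $1/4$. Write $\Sigma_t=\sum_{k\le t}\omega_k\phi(i_k)\zeta_k$, and let $A_{(t)}$ be $A$ formed from the first $t$ transitions. As in [18],

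$$E\|\Sigma_t\|_{A_{(t)}^{-1}}^2\le E\|\Sigma_{t-1}\|_{A_{(t-1)}^{-1}}^2+\frac14E\big[\omega_t\phi(i_t)'A_{(t)}^{-1}\phi(i_t)\big].$$

The last bracket is at most $\ln(\det A_{(t)}/\det A_{(t-1)})$, so $E\|\Sigma_n\|_{A^{-1}}^2\le L/4$.

Put $e=\Phi r_0-Q^*$. By (1),

$$F(r_0)=R^{-2}r_0+\Sigma_n+\sum_t\omega_t\phi(i_t)v_t,\qquad|v_t|\le|e(i_t)|+|e(j_t)|+1-\chi_t.$$

Combining (3), (16), (19) and Minkowski's inequality, and using $\eta\le1/3$, we get

$$\big(E\|F(r_0)\|_{A^{-1}}^2\big)^{1/2}\le1+\frac{\sqrt L}2+2\delta\sqrt{Cn}+\frac{\sqrt{5Cn\Delta}}\eta\le\frac{\sqrt{12Cn\Delta}}\eta.$$

By (17), $y=\hat r-r_0$ therefore satisfies $E\|y\|_A^2\le12Cn\Delta/\eta^4$. Since $\omega_t\ge\varepsilon^{q-2}$, we have $A_0\preceq\varepsilon^{2-q}A$. Lemma 7 now gives

$$E\big\|\min\{|\Phi y|,1\}\big\|_2^2\le(24C\eta^{-4}+2)\,\varepsilon^2.$$

Finally, $|\hat Q-Q^*|\le\min\{|\Phi y|,1\}+|e|$ and $\delta\le\varepsilon$. This proves the first bound, and (9) gives the second. ■

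The pass (14) takes $O(nm^2)$ operations with rank-two updates of the inverse. Each iteration (15) takes $O(nm+m^2)$ operations, and $O(n/\eta^2)$ iterations halve the distance to $\hat r$. For $q=q_n$, the running time is thus polynomial in $n$, $m$, $1/(1-\alpha)$ and the logarithms of $R$ and the inverse numerical tolerance.

If $\beta<1-\alpha^2$, Lemma 4 with exponent $2$ turns $\hat Q$ into a stopping time whose loss also has the optimal exponent, for every $\kappa$.

## VI. An Illustrative Example

The table evaluates $p$ from (6) and (7). The first three rows use the values of $\alpha$ and $\beta$ from the example in [3].

| $\alpha$ | $\beta$ | $\kappa$ | $p$ |
|---|---|---|---|
| 0.95 | 0.00353 | at most 1.88 | 2 |
| 0.95 | 0.00353 | 4 | 5.6 |
| 0.95 | 0.00353 | 10 | 13.1 |
| 0.95 | 0.25 | 1 | 5.6 |
| 0.999 | 0 | 1.5 | 21.5 |

With exact features, the sample size for accuracy $\epsilon$ scales as $m\epsilon^{-p}$, up to logarithms. At $\alpha=0.95$, oversampling some states fourfold costs about as much as exploring on a quarter of the steps. The last row corresponds to sampling frequencies within $\pm20\%$ of the natural ones. These are worst-case exponents over arbitrarily large state spaces, and a particular problem can be much easier.

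## VII. Conclusion

This letter has determined, up to logarithmic factors, the worst-case cost of exploration and of a bounded sampling mismatch in optimal stopping with linear features and $\alpha\ge1/2$. One explicit exponent governs the sampling error, the approximation error and the loss of the stopping time. A weighted LSPE algorithm attains it for the estimation error in polynomial time.

The lower bound concerns independent one-step transitions. It does not cover long trajectories or repeated simulation from a chosen state. Both estimators use known bounds on $\beta$, $\kappa$ and $R$, and the stopping rule and LSPE algorithm also use $\delta$. It remains open whether a polynomial-time method can match the horizon-independent constant of Theorem 1, or its stopping loss when $\beta\ge1-\alpha^2$.

## References

[1] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Trans. Autom. Control*, vol. 44, no. 10, pp. 1840–1851, 1999.

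[2] H. Yu and D. P. Bertsekas, "Q-learning algorithms for optimal stopping based on least squares," in *Proc. Eur. Control Conf.*, 2007, pp. 2368–2375.

[3] A. Forootani, M. Tipaldi, R. Iervolino, and S. Dey, "Enhanced exploration least-squares methods for optimal stopping problems," *IEEE Control Syst. Lett.*, doi: 10.1109/LCSYS.2021.3069708.

[4] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 4th ed. Belmont, MA, USA: Athena Sci., 2012.

[5] J. Z. Kolter, "The fixed points of off-policy TD," in *Adv. Neural Inf. Process. Syst.*, 2011.

[6] P. Amortila, N. Jiang, and C. Szepesvári, "The optimal approximation factors in misspecified off-policy value function estimation," in *Proc. Int. Conf. Mach. Learn.*, 2023.

[7] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Proc. Conf. Learn. Theory*, 2022.

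[8] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," arXiv:2403.17091, 2024.

[9] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[10] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade, "A complete characterization of linear estimators for offline policy evaluation," arXiv:2203.04236, 2022.

[11] P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang, "A unifying view of coverage in linear off-policy evaluation," arXiv:2601.19030, 2026.

[12] L. van der Laan and N. Kallus, "Fitted Q-evaluation without Bellman completeness via occupancy weighting," arXiv:2512.23805.

[13] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, pp. 91–98, 1960.

[14] L. van der Laan, V. Syrgkanis, and N. Kallus, "Model selection for off-policy evaluation via Bellman tournaments," arXiv:2610.35748, 2026.

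[15] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, vol. 207, pp. 425–517, 2017.

[16] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1704–1721, 2012.

[17] D. P. Bertsekas, "Temporal difference methods for general projected equations," *IEEE Trans. Autom. Control*, vol. 56, no. 9, pp. 2128–2139, 2011.

[18] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, pp. 154–166, 1982.
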